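# Statistical and Computational Limits of Tensor Completion by Factorization with Total Variation and Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much low-rank tensor completion gains from total variation (TV) bounds on the two factors of a tensor–tensor product. The unknown tensor has size $n\times n\times n_3$ with $n_3$ fixed. Its factors have width $r$, slices of norm at most one, and TV at most $V$. About $m$ bounded noisy measurements are taken per frontal slice, where $1\le V\le m\le n^2$. Up to logarithmic factors, the minimax mean squared error is the smaller of the usual low-rank rate and $(V/m)^{2/3}$. The latter depends on neither the resolution nor the width, and global minimizers of the suitably tuned TV–Tikhonov model of Lin, Ng and Zhao attain it. We also construct a polynomial-time estimator for which $(V/m)^{2/3}$ is replaced by $\min\{r^{1/3}(V/m)^{2/3},(V/m)^{1/2}\}$. If $V\ge\min\{rm^{1/4},m^{1/2}\}$ and $m\ge n^{\Omega(1)}$, polynomials of polylogarithmic degree cannot do better, again up to logarithms. At a constant sampling rate and for $r\le\sqrt n$, smoothness improves on low rank up to $V\approx r^{3/2}\sqrt n$. Under the planted clique conjecture, it does so in polynomial time only up to $V\approx r\sqrt n$.

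**Keywords** Tensor completion · Tensor factorization · Total variation · Minimax rate · Computational lower bound

**Mathematics Subject Classification** 15A69 · 62C20 · 62G05 · 68Q17

## 1 Introduction

Color and multispectral images are third-order tensors, and low-rank tensor completion seeks to restore them from a subset of their entries. A convenient notion of low rank comes from the tensor–tensor product ($t$-product) [9]. One writes the image as $\mathcal B*\mathcal C$, with $\mathcal B\in\mathbb R^{n\times r\times n_3}$ and $\mathcal C\in\mathbb R^{r\times n\times n_3}$, and fits the two factors [26]. We call $r$ the width.

Lin, Ng and Zhao [13] placed total variation (TV) and Tikhonov penalties on these factors. They proved that proximal alternating minimization (PAM) converges to a critical point, and they observed large gains over purely low-rank models. Related penalties have been used for CP factors [16, 25]. Convergence to a critical point says nothing about the completion error, so three questions remain. How much accuracy can smooth factors provide? Does the TV–Tikhonov model obtain all of it? Can an efficient algorithm obtain all of it?

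Existing theory gives several benchmarks. Suppose that $m$ noisy entries are measured per frontal slice, and that the factors have bounded slices and TV at most $V$. We ignore logarithms in this section. Without smoothness, the optimal mean squared error is $\varphi(n)$ [3, 10], where
$$\varphi(t):=\min\{rt/m,\ \sqrt{t/m},\ 1\}.$$
Using only the TV of the image leads to the rate $V/\sqrt m$ [19]. Using its Hardy–Krause variation, which is $O(V^2)$, leads to $(V^2/m)^{2/3}$ [6]. Both of these results concern lattice designs.

The closest work combining the two structures is that of Koltchinskii and Rangel [11], who obtained minimax rates for low-rank kernels with Sobolev smoothness. Their classes are well approximated in fixed subspaces, whereas TV classes require nonlinear approximation [5]. Wang et al. [24] proved exact recovery, under incoherence, for a nuclear norm of the gradient tensors. Recent error bounds cover nonconvex gradient penalties [4] and mode-wise convex penalties with local smoothing [8]. These works regularize the tensor itself rather than its factors.

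This paper addresses the three questions for fixed $n_3$, in the noisy setting of Sect. 2. Define
$$R_{\rm stat}:=\min\Big\{\varphi(n),\Big(\frac Vm\Big)^{2/3}\Big\},\qquad
R_{\rm poly}:=\min\Big\{\varphi(n),\ r^{1/3}\Big(\frac Vm\Big)^{2/3},\Big(\frac Vm\Big)^{1/2}\Big\}.\tag{1.1}$$

1. The minimax rate is $R_{\rm stat}$ (Theorem 8). With suitable parameters, global minimizers of the model of [13] attain $(V/m)^{2/3}$ however large the width is. More generally, the excess of the objective over the noise level bounds the error of every feasible point, including every PAM iterate (Theorem 2).
2. A polynomial-time estimator that is given $r$ and $V$ attains $R_{\rm poly}$ (Theorem 7). It is minimax optimal for bounded $r$. For the isotropic version of TV, it is minimax optimal whenever $r\le V$.
3. If $V\ge\min\{rm^{1/4},\sqrt m\}$, low-degree polynomial estimators cannot improve on $R_{\rm poly}$ (Theorem 10). At a constant sampling rate, the planted clique conjecture implies that the estimator of Theorem 7 gains a power of $n$ over $\varphi(n)$ whenever any polynomial-time estimator does (Corollary 12).

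For example, let $m\asymp n^2$. If $r$ is bounded and $V=n^{1/4}$, the best of the three benchmark rates above is $n^{-1}$, while our estimator attains $n^{-7/6}$. If $r=\sqrt n$ and $V=n$, the model of [13] attains $n^{-2/3}$, while under the conjecture the best polynomial-time rate is $n^{-1/2}$.

The analysis of the model combines complexity penalization [1] with a version of Maurey's sampling argument [18] that preserves TV in expectation. The main new construction is a peeling procedure for wavelet blocks. It uses a hinge version of the robust subspace program of [12], together with debiased Gram matrices, as in spectral methods for unbalanced matrices [17]. The computational lower bounds adapt techniques from [2, 7, 14, 15, 20, 21].

Section 2 specifies the model and the observations. Section 3 bounds the error of the model, and Sect. 4 presents the polynomial-time estimator. Section 5 proves the lower bounds and derives the two thresholds. Section 6 states what remains open.

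## 2 The Model and the Observation Scheme

We first fix notation. Throughout, $n\ge4$ is a power of two, $L=\log n$, and $n_3$ is fixed. Constants, including those hidden in $\lesssim$, depend only on $n_3$. The entrywise tensor norms are $\|\cdot\|_{\ell_1}$ and $\|\cdot\|_{\ell_2}$.

For a matrix $A$, we write $A_i$ for its $i$th row and $\sigma_j(A)$ for its $j$th largest singular value. Its spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\|A\|_{2,\infty}=\max_i\|A_i\|$. The map $\operatorname{clip}$ projects every entry onto $[0,1]$.

### 2.1 The TV–Tikhonov Factorization Model

With third indices taken modulo $n_3$, the $t$-product is
$$(\mathcal B*\mathcal C)(i,j,k)=\sum_{l,q}\mathcal B(i,l,q)\,\mathcal C(l,j,k-q+1).$$
Put
$$\mathrm{TV}(\mathcal B)=\sum_{i<n}\|\mathcal B(i+1,:,:)-\mathcal B(i,:,:)\|_{\ell_1},$$
and define $\mathrm{TV}(\mathcal C)$ in the same way along the second mode. The image model of [13] minimizes
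$$F(\mathcal X,\mathcal B,\mathcal C)=\tfrac12\|\mathcal X-\mathcal B*\mathcal C\|_{\ell_2}^2+\alpha\big(\mathrm{TV}(\mathcal B)+\mathrm{TV}(\mathcal C)\big)+\tfrac\mu2\big(\|\mathcal B\|_{\ell_2}^2+\|\mathcal C\|_{\ell_2}^2\big).\tag{2.1}$$
A triple is *feasible* if $0\le\mathcal X\le1$ and $\mathcal X$ agrees with the data $\mathcal M$ on the observed set $\Omega$.

Each frontal slice of $\mathcal B*\mathcal C$ has the form
$$BC^T,\qquad B,C\in\mathbb R^{n\times w},\quad w=rn_3.\tag{2.2}$$
Here $B_i$ and $C_j$ list the entries of $\mathcal B(i,:,:)$ and $\mathcal C(:,j,:)$ in fixed orders. This preserves norms and variations, where $\mathrm{TV}(B)=\sum_i\|B_{i+1}-B_i\|_1$. We can therefore prove upper bounds slice by slice.

### 2.2 Observations, Classes and Rates

Let $\mathcal X^\circ\in[0,1]^{n\times n\times n_3}$ be unknown. Independently, each entry is measured a $\mathrm{Poisson}(m/n^2)$ number of times. The measurements are independent and lie in $[0,1]$. Those of entry $\omega$ have a common law with mean $\mathcal X^\circ(\omega)$. This is a Poissonized form of the sampling model in [10, 11], and it includes noiseless measurements.

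Let $\Omega$ be the set of measured entries, and let $\mathcal M(\omega)$ be the first measurement of $\omega$. As in [13], entries then belong to $\Omega$ independently, with probability
$$p=1-e^{-m/n^2}\in[m/(2n^2),\ m/n^2].$$
We always assume $r\ge2$ and $1\le V\le m\le n^2$.

**Definition 1** The class $\mathbb T(r,V)$ consists of the tensors $\mathcal B*\mathcal C\in[0,1]^{n\times n\times n_3}$ with factors of width $r$ satisfying
$$\max_i\|\mathcal B(i,:,:)\|_{\ell_2}\le1,\quad \max_j\|\mathcal C(:,j,:)\|_{\ell_2}\le1,\quad \mathrm{TV}(\mathcal B)\le V,\quad \mathrm{TV}(\mathcal C)\le V.$$
The larger class $\mathbb T_{\rm iso}(r,V)$ is obtained by measuring each increment in the definition of TV in the $\ell_2$ norm.

The *loss* of an estimator is $n^{-2}\|\hat{\mathcal X}-\mathcal X^\circ\|_{\ell_2}^2$. Its *risk* on a class is the supremum of its expected loss over the class and over all measurement laws.

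We use the effective resolution
$$\nu=\min\{n,\nu_0\},\qquad \nu_0=\max\{V,(V^2m/r^2)^{1/3}\}\in[1,m].$$
On $(0,m]$, the function $\varphi(t)\sqrt{tm}=\min\{rt^{3/2}/\sqrt m,\ t\}$ is increasing and equals $V$ at $\nu_0$. Consequently,
$$\varphi(\nu_0)=\frac V{\sqrt{\nu_0m}}=\min\Big\{r^{1/3}\Big(\frac Vm\Big)^{2/3},\sqrt{\frac Vm}\Big\}\ge\frac Vm,\qquad R_{\rm poly}=\varphi(\nu).\tag{2.3}$$
With $\rho_*=\min\{r,\sqrt{m/\nu}\}\ge1$, we also have
$$R_{\rm poly}=\rho_*\nu/m,\qquad \rho_*\nu^{3/2}/\sqrt m\le V.\tag{2.4}$$

## 3 Error Analysis of the TV–Tikhonov Model

The two penalties play different roles. After the factors are randomly rounded, TV controls the length of their description, and the Tikhonov term controls the variance of their product. Neither bound involves the width. For matrices $B,C\in\mathbb R^{n\times w}$, write
$$T=\mathrm{TV}(B)+\mathrm{TV}(C),\qquad H=\|B\|_F^2+\|C\|_F^2.$$

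**Lemma 1** *Let $\delta\in[1/n,1]$. There are a countable set $\mathbb W$ of $n\times n$ matrices and numbers $\operatorname{len}(W)\ge0$ with $\sum_{W\in\mathbb W}e^{-\operatorname{len}(W)}\le1$ that have the following property. For every $w$ and all $B,C\in\mathbb R^{n\times w}$ with $H\le n^5$, there is a random $W\in\mathbb W$ satisfying*
$$\mathbb EW=BC^T,\quad \operatorname{Var}W_{ij}\le2\delta^2(\|B_i\|^2+\|C_j\|^2),\quad \mathbb E\operatorname{len}(W)\lesssim L(1+T/\delta).$$

**Proof** Take independent uniform variables $u_l,u_l'\in[0,1)$, one for each column of each factor. Set
$$\tilde B_{il}=\delta\lfloor B_{il}/\delta+u_l\rfloor,\qquad \tilde C_{jl}=\delta\lfloor C_{jl}/\delta+u_l'\rfloor,\qquad W=\tilde B\tilde C^T.$$
The rounding $\tilde b$ of an entry $b$ satisfies $\mathbb E\tilde b=b$, $\mathbb E|\tilde b|=|b|$ and $\operatorname{Var}\tilde b\le\min\{\delta^2,\delta|b|\}$. Independence gives $\mathbb EW=BC^T$ and
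$$\operatorname{Var}W_{ij}\le\delta^2\sum_l\big(B_{il}^2+C_{jl}^2+|B_{il}C_{jl}|\big),$$
which proves the variance bound.

Since $\mathbb E|\lfloor x+u\rfloor-\lfloor y+u\rfloor|=|x-y|$, the integer $J=(\mathrm{TV}(\tilde B)+\mathrm{TV}(\tilde C))/\delta$ has mean $T/\delta$. The indices $l$ for which both rounded columns are constant together contribute a constant matrix with entries $\delta^2z$, where $z\in\mathbb Z$ and
$$\mathbb E|z|\le\delta^{-2}\sum_l|B_{1l}C_{1l}|\le n^7.$$

Describe the other columns by listing their $J$ jumps of size $\delta$, grouped by $l$. For each jump, record its factor, position and sign, and whether it begins a new group. If it does, also record the integers $\tilde B_{1l}/\delta$ and $\tilde C_{1l}/\delta$, whose moduli are at most $n^4$. There are at most $n^{cJ}$ such lists, and a list together with $z$ determines $W$.

Let $\mathbb W$ consist of all matrices having such a description. Let $\operatorname{len}(W)$ be the minimum of $c'(J+1)L+2\log(1+|z|)$ over the descriptions of $W$. For large $c'$, the summability condition holds. Jensen's inequality gives the bound on $\mathbb E\operatorname{len}(W)$. $\square$

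Denote the noise level by $F_0=\frac12\sum_{\omega\in\Omega}(\mathcal M(\omega)-\mathcal X^\circ(\omega))^2$.

**Theorem 2** *There is a constant $c_1$ with the following property. Let $\mathcal X^\circ\in[0,1]^{n\times n\times n_3}$ be arbitrary, let $\delta\in[1/n,1]$, and suppose that*
$$\alpha\ge c_1L/\delta,\qquad \mu\ge c_1\delta^2m/n.\tag{3.1}$$
*With probability $1-O(n^{-2})$, every feasible triple of every width satisfies*
$$p\,\|\operatorname{clip}(\mathcal B*\mathcal C)-\mathcal X^\circ\|_{\ell_2}^2\le8\big(F(\mathcal X,\mathcal B,\mathcal C)-F_0\big)+c_1L.\tag{3.2}$$

**Proof** Fix a frontal slice, with truth $X^\circ$, data $M$ and observed set $\Omega$. Define
$$\mathcal E(A)=\sum_{(i,j)\in\Omega}\big[(M_{ij}-A_{ij})^2-(M_{ij}-X^\circ_{ij})^2\big].$$
For fixed $A\in[0,1]^{n\times n}$, this is a sum of $n^2$ independent variables $\xi_{ij}$. With $\Delta=A-X^\circ$, they satisfy $|\xi_{ij}|\le1$, $\mathbb E\xi_{ij}=p\Delta_{ij}^2$ and $\mathbb E\xi_{ij}^2\le4p\Delta_{ij}^2$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
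$$\mathbb Ee^{-\mathcal E(A)/8}\le e^{-p\|\Delta\|_F^2/16}.$$
By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,
$$\tfrac p2\|\operatorname{clip}W-X^\circ\|_F^2\le\mathcal E(\operatorname{clip}W)+8\operatorname{len}(W)+16L\quad\text{for all }W\in\mathbb W.\tag{3.3}$$

By the Chernoff bound, with probability $1-O(n^{-2})$, every band of $t$ consecutive rows or columns contains at most $2pnt+4L$ points of $\Omega$. Let $g\in[0,1]^n$. Apply this bound to the components of the level sets $\{g>y\}$ and integrate over $y\in[0,1]$. We obtain
$$\sum_{(i,j)\in\Omega}g_i\le2pn\sum_ig_i+4L\Big(1+\sum_i|g_{i+1}-g_i|\Big),\tag{3.4}$$
and likewise for columns.

On these events, we claim that all $B,C$ satisfy
$$\tfrac p4\|\operatorname{clip}(BC^T)-X^\circ\|_F^2\le\mathcal E(BC^T)+c\Big(\frac{LT}\delta+\frac{\delta^2m}nH+L\Big).\tag{3.5}$$
If $H>n^5$, then $\delta^2mH/n\ge n^2$, and (3.5) follows from $\mathcal E\ge-n^2$. Otherwise take $W$ from Lemma 1, and let $\mathbb E$ refer to the rounding only. Since clipping is a contraction,
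$$\|\operatorname{clip}(BC^T)-X^\circ\|_F^2\le2\mathbb E\|\operatorname{clip}W-X^\circ\|_F^2+4n\delta^2H.$$
Moreover, $(M_{ij}-\operatorname{clip}W_{ij})^2\le\min\{1,(M_{ij}-W_{ij})^2\}$. Unbiasedness therefore gives
$$\mathbb E\,\mathcal E(\operatorname{clip}W)\le\mathcal E(BC^T)+2\sum_{(i,j)\in\Omega}(g_i+g_j'),$$
where $g_i=\min\{1,\delta^2\|B_i\|^2\}$ and $g_j'=\min\{1,\delta^2\|C_j\|^2\}$. The variations of $g$ and $g'$ sum to at most $2\delta T$. By (3.4), the last sum is $O(pn\delta^2H+L+L\delta T)$. Averaging (3.3) over the rounding now proves (3.5).

Finally, sum (3.5) over the slices, using (2.2). For large $c_1$, condition (3.1) bounds the resulting right-hand side by $2(F-F_0)+c_1L/4$. $\square$

In the noiseless setting of [13], $\mathcal X^\circ$ is the image itself and $F_0=0$. Since $\|\mathcal X-\operatorname{clip}(\mathcal B*\mathcal C)\|_{\ell_2}^2\le2F$, inequality (3.2) yields
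$$p\,\|\mathcal X-\mathcal X^\circ\|_{\ell_2}^2\le20F(\mathcal X,\mathcal B,\mathcal C)+2c_1L.$$
Under (3.1), the objective value thus certifies the error of each PAM iterate, with no assumption on the image.

**Corollary 3** (Width-free rate) *Let $\delta=(V/m)^{1/3}$ and take equality in (3.1). If $(\mathcal X,\mathcal B,\mathcal C)$ is a global minimizer of (2.1) at any width at least $r$, then $\operatorname{clip}(\mathcal B*\mathcal C)$ has risk $O(L(V/m)^{2/3})$ on $\mathbb T(r,V)$.*

**Proof** Compare with the true factors, taking $\mathcal X=\mathcal X^\circ$ off $\Omega$. This gives
$$\min F-F_0\le2\alpha V+\mu n\lesssim Lm\delta^2.$$
Apply (3.2), using $pn^2\ge m/2$ and $m\delta^2\ge1$. On the exceptional event, the loss is at most $n_3$. $\square$

## 4 A Polynomial-Time Estimator

In this section, $\mathcal X^\circ\in\mathbb T_{\rm iso}(r,V)$. We estimate each frontal slice $X^\circ=BC^T$ separately.

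Group the orthonormal Haar basis of $\mathbb R^n$ by scale, with the constant vector forming its own group. Each group is a matrix $\Psi\in\mathbb R^{n\times d}$ with exactly one nonzero entry, $\pm\sqrt{d/n}$, in every row. Two groups $\Psi,\Psi'$ of sizes $d_1,d_2$ define a *block*
$$\theta=n^{-1}\Psi^TX^\circ\Psi'=\beta\gamma^T,\qquad \beta=n^{-1/2}\Psi^TB,\quad \gamma=n^{-1/2}\Psi'^TC.$$
There are $O(L^2)$ blocks, and the loss is the sum of their squared Frobenius errors. After transposing if necessary, assume $d_1\ge d_2$. Put
$$N=d_1d_2,\qquad A=V/\sqrt{d_1}.$$

**Lemma 4** *We have $\|\beta\|_{2,\infty}\le d_1^{-1/2}$, $\sum_a\|\beta_a\|\le A$ and $\|\beta\|_F^2\le\min\{1,V/d_1\}$. The analogous bounds hold for $\gamma$. Moreover,*
$$\sum_j\min\{\sigma_j(\theta)^2,\sqrt N/m\}\lesssim\varphi(\nu_0).\tag{4.1}$$

**Proof** The vector $\sqrt{d_1}\beta_a$ is a signed average of the rows of $B$ over an interval, so its norm is at most one. For a wavelet the signs are balanced, so this norm is also at most the isotropic variation of $B$ within the interval. The intervals are disjoint, which gives $\sum_a\|\beta_a\|\le A$. For the constant vector, this bound follows from $V\ge1$. The Frobenius bound follows from the first two bounds.

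Hence $\|\theta\|_*\le\|\beta\|_F\|\gamma\|_F\le\min\{1,V/\sqrt N\}\le\sqrt VN^{-1/4}$. Also $\operatorname{rank}\theta\le w$. Using $\min\{x^2,y^2\}\le xy$, the sum in (4.1) is at most
$$\min\{w\sqrt N/m,\ VN^{-1/4}m^{-1/2},\ \sqrt{V/m}\}.$$
The geometric mean of the first two terms, with weights $1/3$ and $2/3$, is $w^{1/3}(V/m)^{2/3}$. Now apply (2.3). $\square$

Assign the measurements uniformly at random to $3\lceil4L\rceil$ folds. These are independent Poisson samples with parameter $m'=m/(3\lceil4L\rceil)$ in place of $m$. A fold consisting of values $y$ at locations $(i,j)$ gives the unbiased estimate
$$Y=\frac n{m'}\sum_{(i,j,y)}y\,\Psi_i^T\Psi_j'=\theta+Z.$$

**Lemma 5** *Let $\varepsilon=c_2L^2/\sqrt m$ with $c_2$ sufficiently large. For fixed matrices $E_1,E_2$ with $d_1,d_2$ rows, respectively, and at most $n$ columns, with probability at least $1-n^{-5}$,*
$$\|E_1^TZE_2\|\le\varepsilon\max\big\{\|E_1\|_F\|E_2\|,\ \|E_1\|\|E_2\|_F,\ \sqrt{N/m}\,\|E_1\|\|E_2\|_{2,\infty}\big\}.$$

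**Proof** Each measurement changes one entry of $Y$ by at most $\sqrt N/m'$, and each entry receives $m'/N$ measurements on average. The summands of $E_1^TYE_2$ thus have norm at most
$$b=(\sqrt N/m')\|E_1\|\|E_2\|_{2,\infty}.$$
The expected sums of their left and right Gram matrices have norm at most
$$v=\max\{\|E_1\|_F^2\|E_2\|^2,\ \|E_1\|^2\|E_2\|_F^2\}/m'.$$
The matrix Bernstein inequality [22] bounds the probability of a deviation larger than $t$ by $2n\exp(-t^2/(2v+4bt/3))$. It applies to Poisson sums by taking limits of binomial sums. Choose $t=c(\sqrt{vL}+bL)$. $\square$

The estimator treats a block in one of three ways.

- If $d_1\le\nu$, it takes one estimate $Y$ and retains the singular components whose singular values exceed $2\varepsilon\sqrt{d_1}$.
- If $d_1>m$, it returns zero.
- If $\nu<d_1\le m$, it applies the following procedure.

**Peeling procedure.** Maintain a matrix $U\in\mathbb R^{d_2\times s}$ with orthonormal columns, initially $U=I_{d_2}$. While $s\ge1$, set $h=\varepsilon\sqrt s$ and $k=\lfloor s/4\rfloor$, and perform one round of the following steps.

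1. Obtain $\bar U$ from $U$ by setting to zero the rows whose squared norm exceeds $sm/N$. From three unused folds, form $Y^{(t)}=(\theta+Z^{(t)})\bar U$ for $t=1,2,3$.
2. Find a feasible symmetric matrix $Q$ whose value is within $1/n$ of
$$\min\Big\{\sum_a\big(\|Y_a^{(1)}Q\|-h\big)_+\ :\ 0\preceq Q\preceq I_s,\ \operatorname{tr}Q\ge3s/4\Big\}.\tag{4.2}$$
Call row $a$ *large* if $\|Y_a^{(1)}Q\|>2h$. Let $\Pi$ be the diagonal projector onto the other rows. Let the columns of $W$ be an orthonormal basis of the span of the eigenvectors of $Q$ with eigenvalues at least $1/2$.
3. Let $\hat\Sigma$ be the symmetric part of $W^T(Y^{(2)})^T\Pi Y^{(3)}W$. Form $E$ from an orthonormal eigenbasis of $\hat\Sigma$ by omitting the vectors with the $k$ largest eigenvalues. Put $K=WE$.
4. Estimate $\theta UK$ by $(I-\Pi)Y^{(1)}K$. Replace $U$ by $UK_\perp$, where $[K\ K_\perp]$ is orthogonal.

Since $\operatorname{tr}(I-Q)\le s/4$, the matrix $W$ has at least $s/2$ columns. So $K$ has at least $s/4$ columns, and there are at most $\lceil4L\rceil$ rounds. The matrices $UK$ from all rounds together form an orthonormal basis of $\mathbb R^{d_2}$. The estimates in Step 4 therefore determine an estimate of $\theta$, and their squared errors add.

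Each round seeks a quarter of the remaining directions in which all but a few rows of the signal can be discarded. Step 2 handles the rows above the noise level, and Step 3 handles those below it.

**Lemma 6** *Conditionally on the previous rounds, with probability $1-O(n^{-4})$,*
$$\|(I-\Pi)Y^{(1)}K-\theta UK\|_F^2\lesssim\frac Vm+A\varepsilon+\sum_j\min\{\sigma_j(\theta)^2,\varepsilon^2\sqrt N\}.$$

**Proof** *Trimming.* Put $\Theta=\theta\bar U$. At most $N/m$ rows of $U$ are set to zero. By Lemma 4, each column of $\theta$ has squared norm at most $\|\beta\|_F^2/d_2\le V/N$. Hence
$$\|\theta U-\Theta\|_F^2\le V/m.\tag{4.3}$$
For $E_2=\bar U$ or $E_2=\bar UW$, we have $\|E_2\|\le1$, $\|E_2\|_F\le\sqrt s$ and $\sqrt{N/m}\|E_2\|_{2,\infty}\le\sqrt s$. Thus, whenever the fold is independent of $E_1$ and $E_2$, Lemma 5 gives
$$\|E_1^TZ^{(t)}E_2\|\le\varepsilon\max\{\|E_1\|_F,\sqrt s\|E_1\|\}.\tag{4.4}$$
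We use (4.4) at most $n+4$ times and assume that all these instances hold. Taking coordinate vectors for $E_1$ gives $\|Y_a^{(1)}-\Theta_a\|\le h$ for every $a$.

*Large rows.* Any matrix $\Gamma$ with $\|\Gamma\|_F\le1$ has $\sigma_{k+1}(\Gamma)\le2/\sqrt s$. Projecting out its first $k$ left singular vectors gives an orthogonal projector $P$ of corank at most $k$ such that
$$\|\beta_a\Gamma^TP\|\le2\|\beta_a\|/\sqrt s\quad\text{for all }a.\tag{4.5}$$
For $\Gamma=\bar U^T\gamma$, this projector is feasible in (4.2) and has value at most $2A/\sqrt s$. Since $1/n\le A/\sqrt s$, the value at $Q$ is at most $3A/\sqrt s$. Each large row contributes at least $h$ to that value and has squared error at most $h^2$. Consequently,
$$\|(I-\Pi)(Y^{(1)}-\Theta)K\|_F^2\le3Ah/\sqrt s=3A\varepsilon.\tag{4.6}$$

*Other rows.* Put $G=\Pi\Theta W$. Since $WW^T\preceq4Q^2$, a row that is not large satisfies
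$$\|G_a\|\le2\|Y_a^{(1)}Q\|+h\le5h.$$
Apply (4.5) with $\Gamma=W^T\bar U^T\gamma$. For the resulting projector $P$,
$$\sum_{j>k}\sigma_j(G)^2\le\sum_a\|G_aP\|^2\le\sum_a5h\cdot\frac{2\|\beta_a\|}{\sqrt s}\le10A\varepsilon.\tag{4.7}$$

Write $\Delta_t=\Pi Z^{(t)}\bar UW$ for $t=2,3$, so that $\hat\Sigma$ is the symmetric part of $(G+\Delta_2)^T(G+\Delta_3)$. Let $O$ be an orthonormal basis of the range of $G$. By (4.4),
$$\|O^T\Delta_t\|\le h,\qquad \|\Delta_2\|\le\varepsilon\sqrt{d_1},\qquad \|\Delta_2^T\Delta_3\|\le\varepsilon^2\sqrt{d_1s}.$$
For the last bound, condition on the second fold and take $E_1=\Delta_2$, which has rank at most $s$. Every unit vector $x$ therefore satisfies
$$\big|x^T\hat\Sigma x-\|Gx\|^2\big|\le2h\|Gx\|+\varepsilon^2\sqrt{d_1s}\le\tfrac12\|Gx\|^2+\tau,\qquad \tau=3\varepsilon^2\sqrt N.$$
Monotonicity of eigenvalues and the definition of $E$ give
$$\sigma_j(GE)^2\le2\lambda_{k+j}(\hat\Sigma)+2\tau\le3\sigma_{k+j}(G)^2+4\tau.$$
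We also have $\sigma_j(GE)\le\sigma_j(\theta)$, because $GE$ is obtained from $\theta$ by multiplication with contractions. With (4.7), this yields
$$\|\Pi\Theta K\|_F^2=\|GE\|_F^2\le30A\varepsilon+\sum_j\min\{\sigma_j(\theta)^2,4\tau\}.$$
Combining this with (4.3) and (4.6) completes the proof. $\square$

The final estimator inverts the Haar transform and clips the result. It uses $O(L^3)$ spectral decompositions and convex programs of the form (4.2). Each program can be solved to accuracy $1/n$ by polynomially many projected subgradient steps. As usual, spectral decompositions are counted as polynomial-time operations.

**Theorem 7** *Given $r$ and $V$, the estimator above runs in polynomial time and has risk $O(L^7R_{\rm poly})$ on $\mathbb T_{\rm iso}(r,V)$, and hence on $\mathbb T(r,V)$.*

**Proof** All the required instances of Lemma 5 hold simultaneously with probability $1-O(n^{-2})$. The complementary event contributes $O(n^{-2})=O(R_{\rm poly})$ to the risk.

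Suppose that $d_1\le\nu$. Then $d_2\le m$, so Lemma 5 gives $\|Z\|\le t:=\varepsilon\sqrt{d_1}$. Let $k$ be the number of singular values of $\theta$ exceeding $t$, and let $\theta_k$ be its best rank-$k$ approximation. Weyl's inequality gives $\operatorname{rank}\hat\theta\le k$, and the triangle inequality gives $\|\hat\theta-\theta_k\|\le4t$. Thus $\|\hat\theta-\theta_k\|_F^2\le32kt^2$. Since $\|\theta\|_*\le1$,
$$\|\hat\theta-\theta\|_F^2\le64\sum_j\min\{\sigma_j(\theta)^2,t^2\}\le64\min\{wt^2,t\}\lesssim L^4\varphi(\nu).$$

The other two cases occur only if $\nu=\nu_0$. If $d_1>m$, then $\|\theta\|_F^2\le V/d_1\le\varphi(\nu)$ by Lemma 4 and (2.3). If $\nu<d_1\le m$, then
$$A\varepsilon\lesssim L^2V/\sqrt{\nu m}=L^2\varphi(\nu).$$
By Lemma 6 and (4.1), each round contributes $O(L^4\varphi(\nu))$. Summing over $O(L)$ rounds and $O(L^2)$ blocks proves the theorem. $\square$

## 5 Lower Bounds

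All constructions in this section use Bernoulli measurements. We construct matrices $X^\circ=BC^T$ and place $B$ and $C^T$ in the first frontal slices of the factor tensors. All other slices are zero.

### 5.1 Arbitrary Estimators

**Theorem 8** *The minimax risk on $\mathbb T(r,V)$ lies between $cR_{\rm stat}$ and $c'L^7R_{\rm stat}$. If $r\le V$, the minimax risk on $\mathbb T_{\rm iso}(r,V)$ lies between $cR_{\rm poly}$ and $c'L^7R_{\rm poly}$.*

**Proof** The upper bounds follow from Corollary 3, Theorem 7 and $R_{\rm poly}\le\varphi(n)$.

For the lower bounds, choose real parameters as follows.

- For $\mathbb T$, let $R=R_{\rm stat}$, $\rho'=\max\{1,mR/n\}$ and $K'=mR/\rho'$. Then $\sqrt R\rho'K'=mR^{3/2}\le V$.
- For $\mathbb T_{\rm iso}$, let $R=R_{\rm poly}$, $\rho'=\rho_*$ and $K'=\nu$. Then $\sqrt{R\rho'}K'\le V$ by (2.4).

In both cases,
$$1\le K'\le n,\qquad 1\le\rho'\le\min\{r,V,n,1/R\},\qquad \rho'K'=mR.$$
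In the first case, $\rho'\le V$ holds because $mR/n\le m^{1/3}V^{2/3}/n\le V$. Let $\rho$ and $K$ be the largest powers of two not exceeding $\max\{1,\rho'/2\}$ and $K'$, respectively. Put $a^2=R/8$. Then $\rho+1\le r$, $\rho a^2\le1/8$ and $a^2\le\rho K/m$.

Divide the rows into $K$ equal intervals and the columns into $\rho$ equal intervals. For $\omega\in\{0,1\}^{K\times\rho}$, a row $i$ in interval $u$, and a column $j$ in interval $l$, set
$$B_i=(2^{-1/2},\,a\omega_u),\qquad C_j=(2^{-1/2},\,e_l/2).$$
These rows have norm at most one, and $\mathrm{TV}(C)=\rho-1\le V$. The variation of $B$ is at most $a\rho K$, and its isotropic variation is at most $a\sqrt\rho K$. So the matrix $X_{ij}^\circ=(1+a\omega_{ul})/2$ belongs to the required class.

Changing one coordinate of $\omega$ from 1 to 0 gives a Kullback–Leibler divergence of at most $ma^2/(\rho K)\le1$. By Assouad's lemma [23], every estimator of $\omega$ has worst-case expected Hamming error at least $c\rho K$. Each coordinate accounts for a normalized squared distance of $a^2/(4\rho K)$. The risk is therefore at least a constant multiple of $a^2$. $\square$

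### 5.2 Low-Degree Estimators

**Definition 2** An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the measured values. The coefficients may depend arbitrarily on the measurement locations.

This is a restricted model of computation; see [20] for its relation to spectral and message-passing methods. We need a form of the cumulant bound of Schramm and Wein [20]. We include a short proof by duality, in the spirit of [21].

**Lemma 9** *Let $x$ be a bounded random variable, and let $s_1,\dots,s_M$ be random variables in $[-\frac12,\frac12]$. Given these variables, let $y_t$ be independent signs with means $s_t$. Let $\kappa_S$ be the joint cumulant of $x$ and $(s_t)_{t\in S}$. Every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E(f(y)-x)^2\ge\mathbb Ex^2-\sum_{|S|\le D}2^{|S|}\kappa_S^2.$$

**Proof** Generate each $y_t$ as follows. With probability $1/2$, let it be a fair sign and put $\zeta_t=2y_t$. Otherwise, let it have mean $2s_t$ and put $\zeta_t=0$. The $\zeta_t$ are independent of one another and of $(x,s)$. They have mean zero and variance two, and $\mathbb E[\zeta_ty_t\mid x,s]=1$.

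Write $\zeta^S=\prod_{t\in S}\zeta_t$, and set $\Lambda=\sum_{|S|\le D}\kappa_S\zeta^S$. For $|S'|\le D$, the moment–cumulant identity gives
$$\mathbb E[\Lambda y^{S'}]=\sum_{S\subseteq S'}\kappa_S\,\mathbb Es^{S'\setminus S}=\mathbb E[xs^{S'}]=\mathbb E[xy^{S'}].$$
Hence $\mathbb E[fx]=\mathbb E[f\Lambda]$, and $\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb E\Lambda^2$. Finally, $\mathbb E\Lambda^2=\sum_{|S|\le D}2^{|S|}\kappa_S^2$. $\square$

**Theorem 10** *There is a constant $c_3$ such that, if $V\ge\min\{rm^{1/4},\sqrt m\}$ and $1\le D\le V/(c_3L)$, then every estimator of degree $D$ has risk at least $cD^{-6}R_{\rm poly}$ on $\mathbb T(r,V)$.*

**Proof** The condition on $V$ is equivalent to $\nu\ge\sqrt m$. Let $d\in(\nu/2,\nu]$ be a power of two, and put
$$\rho=\max\{1,\lfloor\rho_*/2\rfloor\},\qquad t=\tfrac18\sqrt{\nu/m},\qquad a=\tfrac14(2D)^{-3},\qquad q=m/d^2\le4.$$
Note that $\rho t\le1/8$.

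*The prior.* We use a signed and diluted variant of the block-model priors of [14]. Divide the rows and the columns into $d$ equal intervals each. Independently assign a vector $z_u\in\mathbb R^\rho$ to each of the $2d$ intervals. It equals each of $\pm e_1,\dots,\pm e_\rho$ with probability $t/2$, and is zero otherwise. For $i$ in interval $u$ and $j$ in interval $u'$, set
$$B_i=2^{-1/2}(1,z_u),\qquad C_j=2^{-1/2}(1,az_{u'}).$$
Then $X^\circ_{ij}=(1+a\langle z_u,z_{u'}\rangle)/2$.

The variation of either factor is at most twice its number of nonzero vectors $z_u$. This number is binomial with mean $d\rho t\le V/8$, by (2.4). By the Chernoff bound, $X^\circ\in\mathbb T(r,V)$ except with probability at most $2e^{-V/4}$.

*The cumulants.* Fix an entry and put $x=2X^\circ_{ij}-1$. Then $\mathbb Ex=0$ and
$$\mathbb Ex^2=a^2\rho t^2\gtrsim D^{-6}R_{\rm poly}.$$
Condition on the locations and convert the measurements to signs. A set $S$ of $g$ measurements, together with the fixed entry, defines a bipartite multigraph on the intervals with $g+1$ edges. Let $v$ be its number of vertices.

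By independence, $\kappa_S=0$ unless this multigraph is connected. By the symmetry $z_u\mapsto-z_u$, also $\kappa_S=0$ unless all its degrees are even. So we may assume that it is connected and that $v\le g+1$.

Expand $\kappa_S$ as a sum over partitions $\pi$ of the edges, with coefficients $\pm(|\pi|-1)!$. Each moment in this expansion factors over connected components. A component with $v_c$ vertices contributes only when all its vectors lie along a common coordinate axis. Apart from powers of $a$, its moment thus has modulus at most $(\rho t)t^{v_c-1}$. Connectivity implies $\sum_c(v_c-1)\ge v-1$, where the sum runs over all components of all parts. Since $\rho t\le1$ and $\sum_\pi(|\pi|-1)!\le(g+1)^{g+1}$,
$$|\kappa_S|\le a^{g+1}(g+1)^{g+1}\rho t^v.$$

Each pair of a row interval and a column interval receives a $\mathrm{Poisson}(q)$ number of measurements. When we average over the locations, each sequence of $g$ edges therefore has weight $q^g/g!$. At most $(2d)^{v-2}(g+1)^{2g}$ sequences produce $v$ vertices. Moreover, $2qdt^2\le1/16$ and $v-2\le g$, so
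$$q^g(2dt^2)^{v-2}\le4^g\,16^{-(v-2)}.$$
Combining these estimates gives
$$\mathbb E\sum_{|S|\le D}2^{|S|}\kappa_S^2\le2a^2\rho^2t^4\sum_{g=1}^D\big(8a^2(2D)^6\big)^g\le\tfrac1{32}\mathbb Ex^2.\tag{5.1}$$

*Passing to the class.* Let $\mathcal A$ be the event that the first slice has at most $2m$ measurements. It has probability at least $1/2$. By Lemma 9 and (5.1), the expectation of the loss times $\mathbf 1_{\mathcal A}$, averaged over the prior, is at least $\mathbb Ex^2/16$.

It remains to remove the draws outside the class. We may assume that the risk is at most one. In particular, the expected loss is at most one at $X^\circ\equiv1/2$, where the signs are uniform. A polynomial of degree $D$ in at most $2m$ signs satisfies $\max f^2\le(2m+1)^D\mathbb E_{\rm unif}f^2$, by Parseval's identity and the Cauchy–Schwarz inequality. The draws outside the class thus contribute $O((2m+1)^De^{-V/4})$. Since $R_{\rm poly}\ge n^{-2}$ and $V\ge c_3LD$, this is at most $\mathbb Ex^2/32$ for large $c_3$. $\square$

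### 5.3 Polynomial-Time Estimators

We use the planted clique conjecture (see [2, 7, 15]) in the form with independent vertex inclusion.

**Conjecture 1** Fix $\eta\in(0,1/4)$. Consider testing $G(3d,1/2)$ against the same graph with a clique planted on a random set that contains each vertex independently with probability $d^{-1/2-\eta}$. No randomized polynomial-time test has total error tending to zero along an infinite sequence of $d$.

In asymptotic statements, $n\to\infty$, and the parameters $m,r,V$ are computable from $n$ in polynomial time.

**Theorem 11** *Assume Conjecture 1. Suppose that $m\ge n^{\Omega(1)}$ and $V\ge m^{1/4}$, and put*
$$R_{\rm pc}=\min\{rm^{-1/2},\ Vm^{-3/4},\ m^{-1/4}\}.$$
*For every fixed $\eta>0$, no randomized polynomial-time estimator has loss at most $m^{-2\eta}R_{\rm pc}$ with probability $1-o(1)$, uniformly on $\mathbb T(r,V)$.*

**Proof** Suppose that such an estimator exists. We may assume $\eta<1/4$. Let $d\in[\sqrt m,2\sqrt m)$ be a power of two, so that $d\le n$. Set
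$$k=d^{1/2-\eta},\qquad \ell=\lceil L\rceil,\qquad a=\frac1{4\ell},\qquad \rho=\Big\lfloor\min\Big\{\frac r2,\frac V{4k},\frac dk\Big\}\Big\rfloor.$$
For large $n$, we have $\rho\ge1$ and
$$\rho k^2/d^2\gtrsim m^{-\eta}R_{\rm pc}.\tag{5.2}$$

*The instance.* Let $S_l,T_l$, for $1\le l\le\rho$, be independent subsets of $\{1,\dots,d\}$, each containing every element independently with probability $k/d$. Divide the image into $d\times d$ equal cells, and give cell $(u,v)$ the value
$$X_{uv}=\tfrac12+a\sum_l\mathbf 1\{u\in S_l,\ v\in T_l\}.$$
With probability $1-o(1)$, the following conditions hold:

- all the sets have sizes in $[k/2,2k]$;
- no index lies in more than $\ell$ of the $S_l$, or in more than $\ell$ of the $T_l$;
- no cell receives more than $\ell$ measurements.

Call this event $\mathcal G$. On $\mathcal G$, the image has entries in $[1/2,3/4]$ and belongs to $\mathbb T(r,V)$. Indeed, take a constant column $2^{-1/2}$ in each factor, together with the columns $\sqrt a\,\mathbf 1_{S_l}$ and $\sqrt a\,\mathbf 1_{T_l}$, expanded to pixels. The squared row norms are at most $3/4$, and the variations are at most $4k\rho\le V$.

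*The reduction.* Split the vertices of the input graph into three groups of size $d$, called rows, columns and witnesses. Generate the measurement locations and the sets $S_l,T_l$ for $l\ge2$. For a cell $(u,v)$ with $g$ measurements, put
$$q=\tfrac12+a\sum_{l\ge2}\mathbf 1\{u\in S_l,\ v\in T_l\}.$$
If some cell has $g>\ell$ or $q>3/4$, report that there is no clique. Otherwise, let $P_0=\mathrm{Bern}(q)^{\otimes g}$ and $P_1=\mathrm{Bern}(q+a)^{\otimes g}$. Since $P_1\le(1+2a)^\ell P_0\le2P_0$, the measure $2P_0-P_1$ is a probability law.

Following the device of [7], draw the measurements of the cell from $P_1$ if $uv$ is an edge, and from $2P_0-P_1$ otherwise. A fair random edge then produces $P_0$. If a clique is planted, let $S_1,T_1$ be its row and column parts. Given all the sets and locations, on $\mathcal G$ the simulated measurements have exactly the law of the instance above. The simulation takes polynomial time, up to a negligible sampling error.

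Run the estimator and average its output over each cell to obtain $\hat X_{uv}$. Averaging does not increase the loss. Put
$$\hat T_u=\{v:\hat X_{uv}>(1+a)/2\}.$$
Report a clique if, for some $u$ with $|\hat T_u|\le3\ell k$, some witness has at least $|\hat T_u|/2+k/16$ neighbors in $\hat T_u$.

*Without a clique.* The edges at the witnesses are independent of the sets $\hat T_u$. Hoeffding's inequality bounds the probability of a false report by $d^2e^{-ck/\ell}=o(1)$.

*With a clique.* Put $e_u=\sum_v(\hat X_{uv}-X_{uv})^2$. Let $\mathcal G'$ be the event that $\mathcal G$ holds and the estimator meets its loss bound. Then $\mathbb P(\mathcal G')=1-o(1)$, and on $\mathcal G'$,
$$\sum_l\sum_{u\in S_l}e_u\le\ell d^2m^{-2\eta}R_{\rm pc}.$$
The pairs $(S_l,T_l)$ are exchangeable, and both $\mathcal G$ and the law of the data are symmetric in them. By (5.2),
$$\mathbb E\Big[\mathbf 1_{\mathcal G'}\sum_{u\in S_1}e_u\Big]\le\frac{\ell d^2m^{-2\eta}R_{\rm pc}}\rho\lesssim\ell m^{-\eta}k^2=o(a^2k^2).$$
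With probability $1-o(1)$, some $u\in S_1$ therefore has $e_u\le a^2k/16$. For this row, $\hat T_u$ differs from $\bigcup_{l:u\in S_l}T_l$ in at most $k/4$ places. Hence $|\hat T_u|\le3\ell k$ and $|\hat T_u\cap T_1|\ge k/4$.

With probability $1-o(1)$, the clique contains a witness. Conditionally on the clique and the simulated data, that witness has at least $|\hat T_u|/2+k/8$ neighbors in $\hat T_u$ in expectation. By Hoeffding's inequality, the test reports a clique with probability $1-o(1)$. This contradicts Conjecture 1. $\square$

We can now identify when smooth factors improve on low rank alone.

**Corollary 12** (Two thresholds) *Let $n\le m\le n^2$, and define*
$$\bar r=\min\{r,\sqrt{m/n}\},\qquad V_{\rm poly}=\frac{\bar r\,n^{3/2}}{\sqrt m},\qquad V_{\rm stat}=\frac{\bar r^{3/2}n^{3/2}}{\sqrt m}.$$
*The following statements hold on $\mathbb T(r,V)$.*

*(i) Up to logarithmic factors, the minimax risk is $\varphi(n)\min\{1,(V/V_{\rm stat})^{2/3}\}$.*

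*(ii) If $V\le V_{\rm poly}$, a polynomial-time estimator has risk $O(L^7\varphi(n)(V/V_{\rm poly})^{1/2})$.*

*(iii) If $V\ge V_{\rm poly}$ and $1\le D\le V/(c_3L)$, every estimator of degree $D$ has risk at least $cD^{-6}\varphi(n)$.*

*(iv) Assume Conjecture 1, $m=n^{2-o(1)}$ and $V\ge V_{\rm poly}$, and fix $\eta>0$. No polynomial-time estimator has risk $O(n^{-\eta}\varphi(n))$. If also $V\le n^{-\eta}V_{\rm stat}$, no polynomial-time algorithm finds a global minimizer of (2.1), tuned as in Corollary 3, with probability $1-o(1)$ uniformly on the class.*

**Proof** We have $\varphi(n)=\bar rn/m=(V_{\rm stat}/m)^{2/3}$, so (i) restates Theorem 8.

Next, $V_{\rm poly}=\varphi(n)\sqrt{nm}$. If $V\le V_{\rm poly}$, then $\nu=\nu_0$. Since $\varphi(t)/\sqrt t$ is nondecreasing on $(0,m]$,
$$\frac V{V_{\rm poly}}=\frac{\varphi(\nu)}{\varphi(n)}\sqrt{\frac\nu n}\ge\Big(\frac{\varphi(\nu)}{\varphi(n)}\Big)^2.$$
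Theorem 7 gives (ii). If $V\ge V_{\rm poly}$, then $\nu=n\ge\sqrt m$, and Theorem 10 gives (iii).

In the latter case, we also have $V\ge\sqrt n\ge m^{1/4}$ and
$$R_{\rm pc}\ge\min\{r/n,\ Vn^{-3/2},\ n^{-1/2}\}\ge(m/n^2)\varphi(n).$$
Theorem 11 and Markov's inequality give the first assertion of (iv). For the second, Corollary 3 bounds the risk of a global minimizer by $O(Ln^{-2\eta/3}\varphi(n))$. An algorithm that finds one with probability $1-o(1)$ would thus also contradict Theorem 11. $\square$

In particular, under the assumptions of the last assertion, PAM cannot reliably reach a global minimizer in polynomial time, whichever polynomial-time initialization is used.

## 6 Concluding Remark

For bounded factors and fixed $n_3$, we have determined the minimax rate of noisy completion with TV-bounded $t$-product factors, up to logarithms. Whenever smoothness improves this rate, the suitably tuned TV–Tikhonov model obtains the full improvement at every sufficient width. The range of $V$ in which our polynomial-time estimator improves on low rank is shorter by a factor of $\sqrt{\bar r}$. This loss is unavoidable for low-degree estimators. At nearly constant sampling rates, it is unavoidable for all polynomial-time estimators if the planted clique conjecture holds.

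Some cases remain open. When $r$ grows and $V<\min\{rm^{1/4},\sqrt m\}$, our bounds do not in general determine the best polynomial-time rate on $\mathbb T(r,V)$. Our lower bounds use noisy measurements, so faster rates may be possible without noise. We have also not treated growing $n_3$, or the video model of [13], in which one factor carries a two-dimensional TV penalty.
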